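# Jeffreys-prior penalty, shrinkage and optimal risk in Bradley–Terry and other integer-design binomial models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bradley–Terry model, every global maximizer of the likelihood penalized by Jeffreys' prior is shown to estimate the winning probabilities with total squared Hellinger risk at most a universal constant times the number of players. The bound holds for every fixed, connected schedule and all abilities, and on no such schedule can another estimator improve its order. It follows from two results about binomial regression with an integer model matrix, whose bounds are linear in the number of parameters when the rows have bounded absolute sums. The first is a finite-sample inequality for likelihood ratios, valid for every continuous monotone link and free of the sample size and the true parameter. The second, for the logit link, limits the log-likelihood that shrinkage can cost, whatever the data. For the logit link, repeated maximum likelihood fits on adjusted data are proved to converge, and a starting value is constructed from which the limit has the same risk bound. The start matters: some tournaments have a local maximum whose loss is quadratic in the number of players.

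Keywords: *bias reduction*; *data separation*; *Hellinger distance*; *likelihood ratio*; *minimax risk*; *paired comparisons*; *Rasch model*

## 1 Introduction

Paired comparisons, item responses and cross-classified proportions are routinely analysed through binomial regressions with many parameters and few observations per parameter. Let $y_1,\ldots,y_n$ be independent binomial counts with totals $m_i\ge1$, let $N=\sum_i m_i$, and take the success probabilities to be

$$\pi_i(\beta)=G(\eta_i),\qquad \eta_i=x_i^\top\beta\qquad(i=1,\ldots,n),$$

where $\beta\in\mathbb R^p$ and $x_i^\top$ is the $i$th row of the model matrix $X$. The true parameter is $\beta^*$, and the log-likelihood is $l(\beta)=\sum_i\{y_i\log\pi_i+(m_i-y_i)\log(1-\pi_i)\}$.

For the logit link, $G(\eta)=e^\eta/(1+e^\eta)$, put $\omega=G(1-G)$, and let $W(\beta)$ be diagonal with entries $w_i(\beta)=m_i\omega(\eta_i)$. The reduced-bias estimator of Firth (1993) maximizes

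$$l^\dagger(\beta;a)=l(\beta)+a\log|X^\top W(\beta)X| \tag{1}$$

at $a=1/2$. Kosmidis and Firth (2021) showed that, for any $a>0$, full rank of $X$ is enough for the maximizer to be finite and to shrink towards equiprobability; see also Ogawa and Tomo (2023). They proposed computing it by repeated maximum likelihood fits. They also pointed out a cost of finiteness: the usual intervals fail to cover sufficiently large parameter values.

These results do not say how much shrinkage takes place, or whether the finite estimate is close to the truth. We study closeness on the probability scale, where a guarantee can hold uniformly over $\mathbb R^p$. The loss is

$$H^2(\beta,\beta')=\sum_{i=1}^n m_i\,d^2\{\pi_i(\beta),\pi_i(\beta')\},\qquad d^2(\pi,\pi')=(\sqrt\pi-\sqrt{\pi'})^2+(\sqrt{1-\pi}-\sqrt{1-\pi'})^2 .$$

It dominates the total squared error of the probabilities, and locally it is one quarter of the quadratic form in the expected information. Classical asymptotics therefore suggest a risk of order $p$.

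**Example 1:** In the model of Bradley and Terry (1952) there are $p+1$ players, and $i$ beats $j$ with log-odds $\beta_i-\beta_j$, where $\beta_0=0$. The model matrix has full rank when the comparison graph, which joins players who meet, is connected. The maximum likelihood estimate is finite only if every proper, non-empty group of players has lost a game to an outsider (Ford, 1957). On a tree with one game per edge this never happens, and on any graph it is improbable when the abilities are far enough apart. Penalization is most needed in such tournaments, where classical asymptotics give no guidance.

Existing theory for Example 1 depends on the spread of the abilities or on the connectivity of the graph. Simons and Yao (1999) treated round-robin tournaments. Shah et al. (2016) obtained minimax bounds on general graphs, with the abilities and their estimates confined to a known interval and with constants that deteriorate as it widens. Han et al. (2026) studied uniform consistency of maximum likelihood on general graphs. Yang and Ma (2026) bounded entrywise errors through algebraic connectivity, up to logarithmic and dynamic-range factors.

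The closest bounds that allow arbitrary parameter values carry a logarithm of the sample size. Baraud and Chen (2022) obtained Hellinger risk of order $p\log(eN/p)$ for $\rho$-estimators. Chardon et al. (2026) showed that, for $p\ge3$, this is the exact order of the likelihood ratio statistic in the worst logistic design. Neither result applies to the maximizer of (1).

This paper proves that, in Example 1, the reduced-bias estimator has risk at most $Cp$ on every fixed connected schedule and for all abilities, with a universal constant $C$. The likelihood ratio statistic is also of order at most $p$. Both results extend to integer model matrices, with $p$ replaced by a quantity that is logarithmic in the size of the entries. Section 2 treats likelihood ratios for general links. Sections 3 and 4 treat penalization and computation for the logit link. Section 5 shows that both the dependence on the entries and the choice among local maxima matter. Proofs are in the Supplementary Material at the end of the paper.

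## 2 Likelihood ratios for general link functions

### 2.1 Preamble

The condition on the design is that, for some $s_1,\ldots,s_p\ge1$,

$$x_i\in\mathbb Z^p,\qquad \sum_{t=1}^p|x_{it}|/s_t\le1\qquad(i=1,\ldots,n). \tag{2}$$

Every integer matrix satisfies (2) for some choice of the $s_t$. Our bounds depend on the design through

$$\kappa=\sum_{t=1}^p\log(2s_t)\ \ge\ p\log2 .$$

For the Bradley–Terry, Thurstone and Rasch models, and for the $\beta$-model of random graphs, $s_t=2$ and $\kappa=p\log4$. A main-effects model for $k$ factors has $\kappa=p\log(2k+2)$, whatever the numbers of levels and the pattern of empty cells. A paired-comparison model with $p_0$ ability parameters and $q$ further integer covariates, bounded in absolute value by $B$, has $\kappa=p_0\log8+q\log(4qB)$.

Throughout, $C$ denotes a universal constant whose value may change between appearances. We write

$$\Delta(\beta)=\sup_{\beta'}l(\beta')-l(\beta),$$

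which is finite whether or not the data are separated.

### 2.2 A uniform bound

**Theorem 1:** *Suppose that $G:\mathbb R\to(0,1)$ is continuous and non-decreasing. Let $\beta^*\in\mathbb R^p$ and $\xi>0$.*

*i) If $X$ is fixed and satisfies (2), then with probability at least $1-e^{-\xi}$,*

$$l(\beta)-l(\beta^*)\le-\tfrac13H^2(\beta,\beta^*)+C(\kappa+\xi)\qquad\text{for all }\beta\in\mathbb R^p. \tag{3}$$

*ii) The same holds for $N$ binary observations whose covariates are drawn independently from any distribution $\mu$ on the vectors satisfying (2), with $H^2(\beta,\beta^*)$ replaced by $N\sum_x\mu(x)\,d^2\{G(x^\top\beta),G(x^\top\beta^*)\}$.*

Inequalities of the form (3) are usually derived from conditions on bracketing entropy, as in Wong and Shen (1995). Our proof starts instead from the observation of Chow (1961) that a linear threshold pattern is determined by the sum of the vectors it selects. Under (2), a pattern that selects few vectors has a sum that is a short integer vector. There are few such sums, however large $N$ is. Applied to randomly placed thresholds, this count controls both the many small log-likelihood ratios and the few large ones caused by improbable outcomes.

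**Corollary 1:** *On the event in Theorem 1, $\Delta(\beta^*)\le C(\kappa+\xi)$, and $H^2(\beta,\beta^*)\le3\Delta(\beta)+C(\kappa+\xi)$ for every $\beta$.*

Both statements are rearrangements of (3). The second shows that the maximum likelihood fitted probabilities have risk at most $C\kappa$. Under separation, these probabilities are understood as limits along sequences with $\Delta\to0$.

The first statement is a finite-sample counterpart of Wilks' theorem, and its order can be attained. For the logit link and rows $(1,k,k^2)$ $(k=1,\ldots,n)$, Chardon et al. (2026, Proposition 2.4) give a parameter at which $E\Delta(\beta^*)$ is at least of order $\log n$. With $s_t=3n^2$, this is the order of $\kappa$.

Corollary 1 also bears on the coverage problem mentioned in Section 1. Let $q_\alpha(\beta)$ be the $1-\alpha$ quantile of $\Delta(\beta)$ when $\beta$ is true. The region $\{\beta:\Delta(\beta)\le q_\alpha(\beta)\}$ need not be bounded, and by construction has coverage at least $1-\alpha$ everywhere. The corollary shows that it is also small. With probability at least $1-\alpha$, all its members satisfy $H^2(\beta,\beta^*)\le C\{\kappa+\log(1/\alpha)\}$.

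### 2.3 A lower bound

The next result, an application of the van Trees inequality (Gill and Levit, 1995), shows that no design permits a minimax risk of smaller order than $p$.

**Theorem 2:** *Suppose that $X$ has full rank, that $G$ has a positive continuous derivative $g$, and that $g^2/\{G(1-G)\}$ is bounded. There is a constant $c_G>0$, depending only on $G$, such that every estimator $\hat\pi\in[0,1]^n$ satisfies*

$$\sup_{\beta^*}E\sum_i m_i\,d^2\{\hat\pi_i,\pi_i(\beta^*)\}\ge c_G\,p .$$

## 3 Penalized logistic regression

### 3.1 Preamble

From here on the link is the logit. Let $r(S)$ be the rank of the rows of $X$ indexed by $S$. Call $\beta^\circ$ an *anchor* if

$$\Delta(\beta^\circ)\le p/2,\qquad 8\sum_{i\notin S}w_i(\beta^\circ)\ge p-r(S)\quad\text{for all }S\subseteq\{1,\ldots,n\}. \tag{4}$$

In Example 1, the second requirement says that whenever the players are divided into $k$ groups, the games between groups carry working weight at least $(k-1)/8$. An anchor thus fits almost as well as maximum likelihood while keeping every part of the tournament tied to the rest.

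### 3.2 Shrinkage

**Theorem 3:** *Suppose that $X$ has full rank, and let the responses be arbitrary.*

*i) An anchor exists.*

*ii) Suppose also that (2) holds. If $\beta^\circ$ is an anchor, $a>0$ and $l^\dagger(\beta;a)\ge l^\dagger(\beta^\circ;a)$, then*

$$\Delta(\beta)\le p+4a\kappa+2ap\log(8+8a). \tag{5}$$

*In particular, (5) holds at every global maximizer of (1).*

Kosmidis and Firth (2021) identified the direction of shrinkage, and Theorem 3 bounds its extent. In Example 1 with $a=1/2$, the right-hand side of (5) is less than $6.3p$ for every connected schedule and every set of results.

### 3.3 Risk

Substitution of (5) into Corollary 1 gives the main result.

**Corollary 2:** *Suppose that $X$ has full rank and satisfies (2). For every $\beta^*$ and $\xi>0$, with probability at least $1-e^{-\xi}$,*

$$H^2(\tilde\beta,\beta^*)\le C(\kappa+\xi)$$

*simultaneously for all $a\in(0,1]$ and all $\tilde\beta$ whose penalized log-likelihood is at least that of an anchor. This includes every global maximizer of (1).*

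Because the statement is simultaneous, $a$ may be chosen from the data. For $a>1$, the same argument multiplies $\kappa$ by a factor of order $a\log(2a)$.

Corollary 2 also holds in the setting of Theorem 1 ii). If the sampled matrix is rank deficient, one fits a maximal linearly independent set of columns and sets the other coefficients to zero. This preserves (2) and the supremum of $l$, so (5) still applies.

**Corollary 3:** *In the Bradley–Terry model with $p+1$ players and arbitrary abilities, let $\tilde\beta$ be as in Corollary 2.*

*i) On every fixed connected schedule, $EH^2(\tilde\beta,\beta^*)\le Cp$. This is the minimax order for that schedule.*

*ii) On such a schedule, let $u=\tilde\beta-\beta^*$, let $w^*_{ij}$ be the working weight of the pair $(i,j)$ at $\beta^*$, and let $\lambda_2$ be the smallest positive eigenvalue of the graph Laplacian with these weights. Then*

$$E\sum_{i<j}w^*_{ij}\min\{(u_i-u_j)^2,1\}\le Cp,\qquad \binom{p+1}{2}^{-1}E\sum_{i<j}\min\{(u_i-u_j)^2,1\}\le\frac C{\lambda_2}.$$

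*iii) If the $N$ pairings are instead drawn independently from any distribution, the expected value of $d^2$ between the fitted and true probabilities for a new pairing from that distribution is at most $Cp/N$.*

By ii), all but a vanishing fraction of the ability contrasts are estimated consistently whenever $\lambda_2\to\infty$, however slowly. Part iii) includes the contribution of pairs that have never met.

## 4 Computation by repeated maximum likelihood

Let $h_i$ be the $i$th diagonal element of $X(X^\top WX)^{-1}X^\top W$. For the logit link, one step of the procedure of Kosmidis and Firth (2021, §4) evaluates

$$\tilde y_i=y_i+2ah_i(1/2-\pi_i+c_i\pi_i),\qquad \tilde m_i=m_i+2ah_ic_i\qquad(i=1,\ldots,n) \tag{6}$$

at the current estimate, and then maximizes the likelihood of these adjusted data. Their choice of $c_i$ reduces to $1+|\pi_i-1/2|/\max(\pi_i,1-\pi_i)$. We allow any $c_i\in[1,3/2]$, which covers that choice and the familiar $c_i=1$.

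**Theorem 4:** *Suppose that $X$ has full rank and $a>0$. From any finite starting value, the repeated fits based on (6) never decrease $l^\dagger$, and they converge to a stationary point of $l^\dagger$. If (2) holds and the starting value is an anchor, then all iterates and their limit satisfy (5), and for $a\le1$ they satisfy Corollary 2.*

Hence a root of the bias-reducing score equations with the risk guarantee can be obtained without global optimization.

To construct an anchor, begin at any $\beta$ with $\Delta(\beta)\le p/4$, which requires only approximate maximization of the concave function $l$. Define

$$\Phi_\beta(S)=r(S)-8\sum_{i\in S}w_i(\beta).$$

This set function is submodular, so the union of its minimizers is a minimizer. Let $k_i=m_i-y_i$ if $\eta_i>0$ and $k_i=y_i$ otherwise; in Example 1, $k_i$ counts upsets. Repeat the following steps.

A1) Let $F$ be the largest minimizer of $\Phi_\beta$. Stop if $r(F)=p$.

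A2) Take $\delta\ne0$ orthogonal to the rows in $F$, and put $\sigma_i=\operatorname{sign}(\eta_i)\,x_i^\top\delta$. Choose the sign of $\delta$ so that $\sum_ik_i\sigma_i\le0$ and some $\sigma_i$ is negative.

A3) Move $\beta$ in the direction $\delta$ until, for the first time, $\Phi_\beta(S)=\Phi_\beta(F)$ for some $S\supsetneq F$.

The proof of Theorem 3 shows that an anchor is reached after at most $p$ moves. Each move is a one-dimensional search. The conditions on subsets can be checked without enumeration, by the polynomial-time algorithm of Cunningham (1984).

## 5 Illustrations

Two constructions show the limits of the preceding results. In both, the loss is of order $N$, which is the largest order possible.

**Theorem 5:** *Fix $a>0$.*

*i) For every sufficiently large integer $s$ and every $p$, there are a full-rank design satisfying (2) with all $s_t=s$, and a parameter $\beta^*$, such that for all responses every global maximizer of (1) has $H^2(\tilde\beta,\beta^*)\ge\max(a\kappa,N)/200$.*

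*ii) There are a constant $c_a>0$ and a sequence of connected Bradley–Terry models, with $p\to\infty$ and $N$ of order $p^2$, in which with probability at least $0.99$ the function (1) has a local maximizer $\beta$ with $H^2(\beta,\beta^*)\ge c_ap^2$.*

In i), a single large covariate value draws each coefficient towards zero. Full rank, although sufficient for finiteness, is therefore not sufficient for accuracy, and $\kappa$ cannot be replaced by $p$ in Corollary 2.

In ii), a ladder of players is ordered by many games. Each of several challengers beats the top of the ladder once, and is linked to the bottom by chains of single wins. The penalty resists the stretching of these chains and can hold all the challengers near the bottom. Their wins then look like extreme upsets, which together compress the whole ladder. For the same tournaments and $a\le1$, iteration from an anchor has risk at most $Cp$.

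## 6 Concluding remarks

For logistic models whose integer rows have bounded absolute sums, the reduced-bias estimator attains the minimax order of Hellinger risk under the same full-rank condition that makes it finite. No balance, minimum replication or bound on the parameters is required.

The results have several limitations. The model is assumed correct, and the design must not depend on earlier outcomes, which excludes knockout and Swiss tournaments. The loss is an aggregate, and gives no entrywise bound of the kind in Yang and Ma (2026). The constant in Theorem 1 has not been evaluated. Theorem 4 gives no rate of convergence and does not assert that the limit is a global maximizer. Finally, the results on penalization are proved only for the logit link. Their extension to other links would need a replacement for Theorem 3, since Theorem 1 already applies.

---

# Supplementary material

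## S1 Preliminary results

Write $\pi=\sin^2\theta$ with $0\le\theta\le\arcsin1$. Then $d(\pi,\pi')=2|\sin\{(\theta-\theta')/2\}|\ge|\sin(\theta-\theta')|$, and the addition formulae give

$$|\pi-\pi'|\le d(\pi,\pi'),\qquad \left|\sqrt{\pi(1-\pi)}-\sqrt{\pi'(1-\pi')}\right|\le d(\pi,\pi'). \tag{S1}$$

Call a vector $v\in\mathbb Z^p$ *short* if $\sum_t|v_t|/s_t\le1$. Call a function of $\beta$ *monotone* if it is a non-decreasing function of $v^\top\beta$ for some short $v$. The norm $\|\cdot\|$ is Euclidean.

**Lemma 1.** *Let $A(\beta)$ be a subset of a finite index set, such that the indicator of $j\in A(\beta)$ is monotone for each $j$. Let $\mathcal A$ be the collection of distinct sets $A(\beta)$. Then*

$$\sum_{A\in\mathcal A}e^{-\lambda|A|}\le e^\kappa(2/\lambda)^p\qquad(0<\lambda\le1).$$

*Proof.* Let $v_j$ be the short vector for index $j$, and put $v(A)=\sum_{j\in A}v_j$. If $A=A(\beta)$ and $A'=A(\beta')$ differ, then

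$$\{v(A)-v(A')\}^\top(\beta-\beta')=\sum_{j\in A\setminus A'}v_j^\top(\beta-\beta')+\sum_{j\in A'\setminus A}v_j^\top(\beta'-\beta)>0,$$

because every term is positive. Thus $A\mapsto v(A)$ is injective on $\mathcal A$; this is Chow's argument. Since $\sum_t|v(A)_t|/s_t\le|A|$,

$$\sum_{A\in\mathcal A}e^{-\lambda|A|}\le\prod_{t=1}^p\sum_{z\in\mathbb Z}e^{-\lambda|z|/s_t}\le\prod_{t=1}^p(1+2s_t/\lambda)\le\prod_{t=1}^p(4s_t/\lambda).\qquad\square$$

The next proof uses the random-sampling argument of Dudley (1978) while keeping track of the sizes of the sets, as in shallow packing bounds (Dutta et al., 2016).

**Lemma 2.** *Let $\psi(\beta)\in\mathbb R^N$ have continuous monotone components, with $\psi(\beta^*)=0$. Let $\varepsilon$ be a vector of independent uniform signs. For all $\gamma,\xi>0$, with probability at least $1-e^{-\xi}$,*

$$\sup_\beta\{\varepsilon^\top\psi(\beta)-\gamma\|\psi(\beta)\|^2\}\le C(\kappa+\xi)/\gamma .$$

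*Proof.* Let $T_R=\{\psi(\beta):\|\psi(\beta)\|\le R\}$. Take $M$ points of $T_R$ whose pairwise distances exceed $\epsilon$, where $0<\epsilon\le R$.

On each of $N$ copies of $[-R,R]$ place an independent Poisson process with intensity $2\rho|t|\,dt$, where $\rho=2\epsilon^{-2}\log(4M)$. Let $A(\beta)$ consist of the Poisson points $(i,t)$ with $t$ strictly between $0$ and $\psi_i(\beta)$. Lemma 1 applies to these sets, with the short vector of $\psi_i$ when $t>0$ and its negative when $t<0$.

The size of $A(\beta)$ has mean $\rho\|\psi(\beta)\|^2$. The size of the symmetric difference of $A(\beta)$ and $A(\beta')$ is Poisson with mean at least $\rho\|\psi(\beta)-\psi(\beta')\|^2/2$, because $\bigl|x|x|-x'|x'|\bigr|\ge(x-x')^2/2$.

Each of the $M$ points therefore shares its set with another with probability at most $Me^{-\rho\epsilon^2/2}=1/4$. By Markov's inequality, its set has more than $4\rho R^2$ members with probability at most $1/4$. Some realization thus yields at least $M/2$ distinct sets of size at most $4\rho R^2$. Lemma 1 with $\lambda=\epsilon^2/(16R^2)$ gives

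$$(M/2)(4M)^{-1/2}\le e^\kappa(32R^2/\epsilon^2)^p .$$

Since $p\le\kappa/\log2$, the covering numbers satisfy $\log\mathcal N(T_R,\epsilon)\le C\kappa\log(eR/\epsilon)$.

As $0\in T_R$, the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives, with probability at least $1-2e^{-x^2}$,

$$\sup_{\psi\in T_R}\varepsilon^\top\psi\le C\int_0^R\sqrt{\log\mathcal N(T_R,\epsilon)}\,d\epsilon+CRx\le CR(\sqrt\kappa+x).$$

Apply this with $R_k=2^k\sqrt{\kappa+\xi}/\gamma$ and $x^2=\xi+k+2$ $(k=0,1,\ldots)$. The failure probabilities sum to less than $e^{-\xi}$. Outside the failure events, the expression in the lemma is at most $C(\kappa+\xi)/\gamma$ on $T_{R_0}$. On $T_{R_k}\setminus T_{R_{k-1}}$ it is at most $(C2^k\sqrt{k+1}-4^{k-1})(\kappa+\xi)/\gamma$, and the first factor is bounded above uniformly in $k$. $\square$

## S2 Proofs of the main results

### S2.1 Proof of Theorem 1

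Regard the data as $N$ independent trials. Let $j$ index the pairs consisting of a trial and one of its possible outcomes. An outcome is the binary response $y$ in part i), and the pair $(x,y)$ with $\mu(x)>0$ in part ii). In either case its probability $P_j(\beta)$ is positive, continuous and monotone, with short vector $(2y-1)x$.

Let $O_j$ indicate that $j$ occurs, and put $P_j^*=P_j(\beta^*)$ and $z_j=\log\{P_j(\beta)/P_j^*\}$. Writing $H^2$ for the relevant loss,

$$l(\beta)-l(\beta^*)=\sum_jO_jz_j,\qquad H^2=\sum_jP_j^*(e^{z_j/2}-1)^2=-2\sum_jP_j^*(e^{z_j/2}-1).$$

Let $f_j$ be $z_j$ truncated to $[-4,4]$, so that $z_j\le f_j+(z_j-4)_+$. We bound the two contributions separately.

*Truncated terms.* For all values of $z_j$ we have $f_j\le2(e^{z_j/2}-1)$ and $|f_j|\le5|e^{z_j/2}-1|$. If $F_i(\beta)$ is the value of $f_j$ at the observed outcome of trial $i$, it follows that

$$\sum_iEF_i\le-H^2,\qquad \sum_iEF_i^2\le25H^2 .$$

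Put $\psi_i=F_i+F_i^2/100$. This is an increasing function of $F_i\in[-4,4]$, and $\psi_i^2\le2F_i^2$. Therefore

$$\sum_iF_i+\frac{H^2}2\le\sum_i\left(F_i-EF_i-\frac{EF_i^2}{50}\right)\le\sum_i\left(\psi_i-E\psi_i-\frac{\psi_i^2+E\psi_i^2}{200}\right).$$

Let $U$ be the supremum of the last sum over $\beta$. We symmetrize as in Liang et al. (2015), using an independent copy $\psi'$ of $\psi$. For $c>0$, Jensen's inequality, random exchange of $\psi_i$ with $\psi_i'$, and the Cauchy–Schwarz inequality give

$$Ee^{cU}\le E\exp\left[c\sup_\beta\sum_i\left\{\varepsilon_i(\psi_i-\psi_i')-\frac{\psi_i^2+\psi_i'^2}{200}\right\}\right]\le Ee^{2cV},$$

where $V=\sup_\beta(\varepsilon^\top\psi-\|\psi\|^2/200)$.

Conditionally on the data, Lemma 2 applies to $V$. Integrating its tail bound gives $Ee^{2cV}\le2e^\kappa$ for a small universal $c$. By Markov's inequality, with probability at least $1-e^{-\xi}$,

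$$\sum_jO_jf_j\le-H^2/2+C(\kappa+\xi)\qquad\text{for all }\beta. \tag{S2}$$

*Large terms.* Define the monotone functions $\nu_j=\{e^{-4}P_j(\beta)-P_j^*\}_+\le e^{-4}$, and put $\nu=\sum_j\nu_j$. If $\nu_j>0$, then $P_j^*(e^{z_j/2}-1)^2\ge(1-e^{-2})^2P_j(\beta)$. Hence

$$\nu\le e^{-4}(1-e^{-2})^{-2}H^2\le H^2/40 .$$

Also

$$\exp\Bigl\{\sum_jO_j(z_j-4)_+\Bigr\}=\prod_j\Bigl(1+\frac{O_j\nu_j}{P_j^*}\Bigr)=\sum_S\prod_{j\in S}\frac{O_j\nu_j}{P_j^*}.$$

The expectation of $\prod_{j\in S}O_j$ is $\prod_{j\in S}P_j^*$ if the members of $S$ belong to distinct trials, and is zero otherwise. Taking the supremum inside the sum,

$$E\sup_\beta\exp\Bigl\{\sum_jO_j(z_j-4)_+-4\nu\Bigr\}\le\sum_S\sup_\beta\ e^{-4\nu}\prod_{j\in S}\nu_j . \tag{S3}$$

Chardon et al. (2026) bound sums of maximized probabilities through hyperplane arrangements. Here the cells of the arrangement are weighted by their size. Take independent uniform variables $\zeta_j$ on $(0,1)$, and let $A(\beta)=\{j:2\nu_j(\beta)>\zeta_j\}$. Since $1-2\nu_j\ge e^{-4\nu_j}$, for every $\beta$,

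$$2^{|S|}e^{-4\nu}\prod_{j\in S}\nu_j\le\operatorname{pr}\{A(\beta)=S\}\le\operatorname{pr}(S\in\mathcal A).$$

The right-hand side of (S3) is thus at most $E\sum_{A\in\mathcal A}2^{-|A|}$, which is at most $e^{3\kappa}$ by Lemma 1. With probability at least $1-e^{-\xi}$, therefore,

$$\sum_jO_j(z_j-4)_+\le H^2/10+3\kappa+\xi\qquad\text{for all }\beta. \tag{S4}$$

Adding (S2) and (S4), each with $\xi+\log2$ in place of $\xi$, proves (3). $\square$

### S2.2 Proof of Theorem 2

Reparameterize so that $\sum_im_ix_ix_i^\top$ is the identity; then $\|x_i\|\le1$. Give $\beta$ a standard normal prior. Put $\tau_t=\sum_im_ix_{it}\pi_i(\beta)$, and define $\hat\tau_t$ likewise from $\hat\pi$. By Bessel's inequality and (S1), the loss is at least $\sum_t(\hat\tau_t-\tau_t)^2$.

Let $S_t=\partial l/\partial\beta_t-\beta_t$, and let $Z$ be standard normal. Both $\hat\tau_t-\tau_t$ and $g$ are bounded, so integration by parts gives

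$$E\{(\hat\tau_t-\tau_t)S_t\}=\sum_im_ix_{it}^2\,Eg(\eta_i)\ge g_0,\qquad g_0=\inf_{0\le\sigma\le1}Eg(\sigma Z)>0 .$$

Moreover $ES_t^2\le1+\omega_0$, where $\omega_0=\sup g^2/\{G(1-G)\}$. By the Cauchy–Schwarz inequality, the Bayes risk is at least $pg_0^2/(1+\omega_0)$. $\square$

### S2.3 Proof of Theorem 3

*Part i).* We verify steps A1–A3. The weights are positive, so a minimizer of $\Phi_\beta$ contains every row in its span. For $i\notin F$, the inequality $\Phi_\beta(F\cup\{i\})>\Phi_\beta(F)$ gives $w_i<1/8$, and hence $\eta_i\ne0$.

Suppose that $r(F)<p$. Since $X$ has full rank, some $\sigma_i$ is non-zero. If the $\sigma_i$ take both signs, choose the sign of $\delta$ to make $\sum_ik_i\sigma_i\le0$. Otherwise choose it to make all $\sigma_i\le0$. Thus A2 is possible.

During A3 the linear predictors in $F$ are constant, and some $|\eta_i|$ with $i\notin F$ decreases linearly. At $\eta_i=0$ we would have $w_i\ge1/4$ and $\Phi_\beta(F\cup\{i\})<\Phi_\beta(F)$. So the move ends after a finite distance. Throughout it, every $i\notin F$ has $w_i\le1/8$, and no predictor changes sign.

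At the end of the move $F$ is still a minimizer. Indeed, for any $S$,

$$\Phi_\beta(S)\ge\Phi_\beta(S\cup F)+\Phi_\beta(S\cap F)-\Phi_\beta(F)\ge\Phi_\beta(F),$$

by submodularity, the stopping rule, and the constancy of the weights in $F$. The new largest minimizer $F'$ therefore strictly contains $F$, has greater rank, and satisfies

$$8\sum_{i\in F'\setminus F}w_i=r(F')-r(F). \tag{S5}$$

These weights are unchanged by later moves. After at most $p$ moves we reach a point $\beta^\circ$ at which the full index set minimizes $\Phi$. This is the second requirement in (4).

For the first requirement, write

$$l(\beta)=-\sum_ik_i|\eta_i|-\sum_im_i\log(1+e^{-|\eta_i|}).$$

By A2, the sum $\sum_ik_i|\eta_i|$ never increases. Terms of the second sum change only outside the initial set $F$. For those terms $\omega(\eta_i)\le1/8$ at $\beta^\circ$, so that

$$m_i\log(1+e^{-|\eta_i|})\le w_i(1+e^{-|\eta_i|})^2\le2w_i .$$

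By (S5), their total is at most $p/4$. Hence $\Delta(\beta^\circ)\le p/4+p/4$.

*Part ii).* We use two facts from Edmonds (1970). The polytope $\mathcal P=\{u\ge0:\sum_{i\in S}u_i\le r(S)\text{ for all }S\}$ is the convex hull of the indicators of linearly independent sets of rows. For any $v\ge0$,

$$\max\Bigl\{\sum_iu_i:u\in\mathcal P,\ u\le v\Bigr\}=\min_S\Bigl\{r(S)+\sum_{i\notin S}v_i\Bigr\}.$$

By (4), there is thus a convex combination $u$ of indicators of bases with $u_i\le8w_i(\beta^\circ)$ for all $i$. Put

$$I=X^\top W(\beta^\circ)X,\qquad I_0=X^\top\operatorname{diag}(u)X/8,$$

so that $I-I_0$ is positive semidefinite. Every basis has a non-zero integer determinant. Concavity of the log-determinant therefore gives $|I_0|\ge8^{-p}$.

Let $e_i=m_id^2\{\pi_i(\beta),\pi_i(\beta^\circ)\}$, $H^2=\sum_ie_i$ and $B=X^\top\operatorname{diag}(e)X$. By (S1), $w_i(\beta)\le2w_i(\beta^\circ)+2e_i$. Dividing column $t$ of $X$ by $s_t$ leaves rows of Euclidean norm at most one. The arithmetic–geometric mean inequality for the eigenvalues then gives

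$$|I_0+B|\le\left(\frac18+\frac{H^2}p\right)^p\prod_ts_t^2 .$$

The ratio $|I+B|/|I|$ is the determinant of the identity plus $B^{1/2}I^{-1}B^{1/2}$, so it cannot decrease when $I$ is replaced by $I_0$. Consequently

$$\frac{|X^\top W(\beta)X|}{|I|}\le2^p\frac{|I+B|}{|I|}\le2^p\frac{|I_0+B|}{|I_0|}\le e^{2\kappa}\left(\frac{1+8H^2/p}{2}\right)^p. \tag{S6}$$

For the logit link, direct calculation gives

$$l\left(\frac{\beta+\beta^\circ}2\right)-\frac{l(\beta)+l(\beta^\circ)}2=-\sum_im_i\log\left(1-\frac{e_i}{2m_i}\right)\ge\frac{H^2}2 .$$

Hence $H^2\le\Delta(\beta)+\Delta(\beta^\circ)\le\Delta(\beta)+p/2$. Put $\tau=\Delta(\beta)/p$. The assumption $l^\dagger(\beta;a)\ge l^\dagger(\beta^\circ;a)$ and (S6) imply

$$\tau\le\frac12+\frac{2a\kappa}p+a\log\frac{5+8\tau}2 .$$

By the tangent bound $\log x\le\log(8+8a)+x/(8+8a)-1$, the last term is at most $a\log(8+8a)+\tau/2$. Rearrangement gives (5). $\square$

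### S2.4 Proof of Corollary 3

The upper bounds in i) and iii) follow by integrating the tail bound of Corollary 2 with $\kappa=p\log4$. Theorem 2 gives the lower bound in i).

For ii), the angle $\theta$ of Section S1 has derivative $\sqrt{\omega(\eta)}/2$ in $\eta$, and $\omega(\eta+t)\ge e^{-|t|}\omega(\eta)$. Changing $\eta$ by $t$ thus changes $\theta$ by at least $\sqrt{\omega(\eta)}(1-e^{-|t|/2})$. Since $d\ge0.9|\theta-\theta'|$,

$$d^2\{G(\eta),G(\eta+t)\}\ge\omega(\eta)\min(t^2,1)/8 .$$

Together with i), this proves the first inequality.

For complex numbers $\phi_0,\ldots,\phi_p$, the definition of $\lambda_2$ gives

$$\sum_{i<j}|\phi_i-\phi_j|^2\le\frac{p+1}{\lambda_2}\sum_{i<j}w^*_{ij}|\phi_i-\phi_j|^2 .$$

Take $\phi_j=\exp(\sqrt{-1}\,\zeta u_j)$, and average over $\zeta\sim N(0,2)$. The mean of $|\phi_i-\phi_j|^2$ is $2[1-\exp\{-(u_i-u_j)^2\}]$, which lies between $\min\{(u_i-u_j)^2,1\}$ and twice that value. The second inequality now follows from the first. $\square$

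### S2.5 Proof of Theorem 4

By the Cauchy–Binet formula, $|X^\top WX|=\sum_S|X_S|^2\prod_{i\in S}w_i$, where $S$ ranges over the bases. This has two consequences. First, $w_i\le m_ie^{-|\eta_i|}$, so $l^\dagger\to-\infty$ as $\|\beta\|\to\infty$. Second, $\log|X^\top WX|$ is convex in $(\log w_1,\ldots,\log w_n)$, with gradient $(h_1,\ldots,h_n)$.

Let $b$ be the current value, and evaluate $h_i$ and $c_i$ there. The log-likelihood of the adjusted data (6) is

$$Q(\beta)=l(\beta)+a\sum_ih_i\log\omega(\eta_i)+2a\sum_ih_i(c_i-1)\{\pi_i(b)\eta_i-\log(1+e^{\eta_i})\}.$$

It is strictly concave and at most $-a\sum_ih_i|\eta_i|$, where $h_i>0$ for every non-zero row. So it has a unique finite maximizer $b^+$.

The last sum in $Q$ is maximized at $\beta=b$. Together with the convexity just noted, this gives

$$l^\dagger(\beta;a)-l^\dagger(b;a)\ge Q(\beta)-Q(b),$$

with equality, and hence equal gradients, at $\beta=b$. Thus $l^\dagger$ never decreases, and all iterates lie in a fixed ball.

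On that ball the eigenvalues of $-\nabla^2Q$ lie in an interval $[\gamma,\Gamma]$ with $\gamma>0$. The interval does not depend on the iteration, because $m_i\le\tilde m_i\le m_i+3a$. Therefore

$$l^\dagger(b^+;a)-l^\dagger(b;a)\ge\frac\gamma2\|b^+-b\|^2,\qquad \|\nabla l^\dagger(b;a)\|\le\Gamma\|b^+-b\|. \tag{S7}$$

Absil et al. (2005, Theorem 3.2) show that a bounded sequence converges if a real-analytic function $\varphi$ satisfies two conditions at every step: $\varphi(b^+)-\varphi(b)\ge\sigma\|\nabla\varphi(b)\|\,\|b^+-b\|$ for a fixed $\sigma>0$, and $b^+=b$ whenever $\varphi(b^+)=\varphi(b)$. Both conditions follow from (S7), which also shows that the limit is stationary. The remaining assertions follow from monotonicity and Theorem 3. $\square$

### S2.6 Proof of Theorem 5

*Part i).* First take $p=1$ and $\beta^*=1$. Let there be $M=\lfloor a\log s\rfloor$ trials at $x=1$ and one trial at $x=s$. For all responses,

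$$l^\dagger(0;a)\ge-(M+1)\log2+a\log(s^2/4).$$

For $|\beta|\ge1/2$,

$$l^\dagger(\beta;a)\le a\log(M/4+s^2e^{-s/2})\le a\log(M/4+3).$$

For large $s$ the first bound exceeds the second, so every global maximizer has $|\tilde\beta|<1/2$. By (S1), its loss is at least $M\{G(1)-G(1/2)\}^2\ge M/100$.

For general $p$, use $p$ such blocks with separate parameters. Both (1) and the loss add over blocks. The result follows because $2M\ge\max\{a\log(2s),M+1\}$ for large $s$.

*Part ii).* Fix an integer $J\ge2$ with $aJ>1$. An integer $k\ge2$, depending only on $a$, is chosen below. For large $L$, consider the following schedule and results.

Players $0,\ldots,L$ form a ladder, in which $i$ beats $i-1$ in all of $4L$ games. There are $L$ challengers. Each beats player $L$ once, and is joined to player $0$ by $J$ paths of $k$ single games, all intermediate players being distinct. Every game on a path is won by the player nearer the challenger. Then

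$$p=L\{2+J(k-1)\},\qquad N=4L^2+L(1+Jk).$$

The results contain no cycle. We can therefore choose $\beta^*$ so that they occur jointly with probability at least $0.99$. Suppose that they do.

Call a challenger together with its paths a *branch*. Use as coordinates the ladder gaps $\eta_i=\beta_i-\beta_{i-1}$ and the ability vectors $b_1,\ldots,b_L$ of the branches. The win of a challenger $v$ over player $L$ contributes $\beta_v-\beta_L-\log(1+e^{\beta_v-\beta_L})$ to $l$. If these $L$ games are omitted from the information matrix, its determinant factorizes over the ladder edges and the branches, by the matrix-tree theorem. Hence, up to a constant,

$$l^\dagger=\sum_{i=1}^L\varphi(\eta_i)+\sum_{j=1}^L\chi(b_j)+\mathcal R, \tag{S8}$$

where

$$\varphi(\eta)=4L\log G(\eta)-L\eta+a\log\omega(\eta),$$

$$\chi(b)=\sum_e\left\{\frac{\eta_e}J+\log G(\eta_e)+a\log\omega(\eta_e)\right\}+a\log\sum_D\prod_{e\in D}\frac1{\omega(\eta_e)} .$$

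Here $e$ ranges over the $Jk$ games of a branch, and $\eta_e$ is the winner's ability minus the loser's. The sets $D$ are the complements of spanning trees, and consist of one edge from each of $J-1$ paths. The remainder $\mathcal R$ comprises the terms $-\log(1+e^{\beta_v-\beta_L})$ and the contribution of the omitted games to the penalty.

We first find a strict local maximum of $\chi$. Treat the $\eta_e$ as free variables, and consider points where $G(\eta_e)=\pi$ for every $e$. Such points correspond to ability vectors, since all paths have the same length. There each partial derivative equals

$$1/J+1-\pi+ah(1-2\pi),\qquad h=1-\frac{J-1}{Jk}.$$

It vanishes at $\pi=(1+1/J+ah)/(1+2ah)$. As $k\to\infty$, this value tends to a limit in $(0,1)$, because $aJ>1$.

At that point the Hessian of the first sum in $\chi$ is $-(1+2a)\pi(1-\pi)$ times the identity. Let $D$ be uniformly distributed, so that $\operatorname{pr}(e\in D)\le1/k$. The second derivative of the final logarithm in a direction $\delta$ is

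$$(2\pi-1)^2\operatorname{var}\Bigl(\sum_{e\in D}\delta_e\Bigr)+2\pi(1-\pi)E\sum_{e\in D}\delta_e^2\le\frac Jk\|\delta\|^2 .$$

Fix $k$ large enough that the total Hessian is negative definite. Then $\chi$ has a strict local maximizer $b^\circ$. There is a closed ball $\mathcal B$ about it on which $\chi\le\chi(b^\circ)$, and on whose boundary $\chi\le\chi(b^\circ)-\epsilon_0$ for some $\epsilon_0>0$. None of these depends on $L$.

The function $\varphi$ is strictly concave, with maximizer $\eta^\circ$ given by $G(\eta^\circ)=(3L+a)/(4L+2a)$. On $[1/2,2]$, the function $\varphi/L$ converges uniformly to a strictly concave function maximized at $\log3$. So for large $L$, the point $\eta^\circ$ is interior to that interval, and $\varphi(\eta^\circ)$ exceeds both endpoint values by at least $\epsilon_0$.

Let $\Omega=[1/2,2]^L\times\mathcal B^L$. On $\Omega$ we have $\beta_L\ge L/2$, while the challengers' abilities are bounded. Each omitted game therefore has weight $O(e^{-L/2})$. Restoring these games increases the log-determinant by at most $\sum w_ex_e^\top I_-^{-1}x_e$, where $I_-$ is the information without them. Each quadratic form is an effective resistance. It is at most the sum of the reciprocal weights along one branch path and the ladder, which is $O(1)$. Hence $\mathcal R=O(Le^{-L/2})$ uniformly on $\Omega$.

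By (S8), for large $L$ the value of $l^\dagger$ with all $\eta_i=\eta^\circ$ and all $b_j=b^\circ$ exceeds every value on the boundary of $\Omega$. Its maximum over $\Omega$ is thus a local maximum in $\mathbb R^p$. At that point, each of the $4L^2$ ladder games has fitted probability at most $G(2)<0.89$, against a true probability of at least $0.99$. By (S1) the loss is at least $L^2/25$, which is a positive multiple of $p^2$. $\square$
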